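# A Sharp Threshold for Fréchet Regression in Arbitrary Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Fréchet regression predicts a random object by minimizing a sum of squared distances in which some weights are negative. Its theory assumes a unique minimizer, a growth condition and an entropy bound. This paper shows that, in every bounded complete separable response space, uniqueness near the true distribution already implies quadratic growth and the Euclidean convergence rate, with no entropy bound. We then determine when uniqueness holds for all response distributions. Every space has a constant $\theta\in[0,1]$, defined by an approximate parallelogram law, that acts as a sharp threshold. If the ratio of negative to positive regression weight is below $\theta$, the varying-coefficient Fréchet estimator attains the Euclidean rate, and this rate is minimax for every distribution of the effect modifier. If the ratio is above $\theta$, no estimator is uniformly consistent. The constant equals one exactly for closed convex subsets of Hilbert spaces. A compact geodesic space with $\theta>0$ is a manifold wherever its geodesics extend, and for small Riemannian balls we compute the leading term of $1-\theta$ from the curvature tensor.

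**Keywords:** Fréchet regression, minimax rate, random objects, signed barycenter, varying-coefficient model.

## 1 Introduction

Probability distributions, covariance matrices and phylogenetic trees are now common responses in regression problems. The spaces containing them may have little in common besides a distance. A method that uses only the distance is therefore attractive, and it is important to know in which spaces such a method can be trusted.

Petersen & Müller (2019) extended linear and local linear regression to metric spaces by minimizing weighted sums of squared distances. Wang et al. (2025) developed the varying-coefficient version, in which the effect modifier may itself be a random object. Their rates rest on existence, uniqueness and separation of the minimizer, called Assumption (A1), on an entropy bound (A2), and on growth conditions (A5) and (A6) with unspecified exponents. Their supplement verifies the growth conditions in several examples, all of which are isometric to convex subsets of Hilbert spaces. Similar assumptions appear throughout the subject, for instance in the additive model of Choi et al. (2026).

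Several authors have since weakened or examined these assumptions. Schötz (2022) obtained nonasymptotic bounds under entropy conditions. For nonnegative weights, Schötz (2026) removed the entropy condition in spaces with an upper curvature bound, and Im & Kurisu (2026) removed it under quadratic growth and a quadruple inequality. For signed weights, Zhou & Uribe (2026) studied existence and computation on manifolds with two-sided curvature bounds. Nguyen & Uribe (2026) and Jacobs & Zhou (2026) gave sufficient conditions for existence or uniqueness in Wasserstein geometries. In the negative direction, Hundrieser et al. (2024) showed that Fréchet means cannot be estimated uniformly near a distribution with several means.

These results start from a particular geometry or assume the growth condition. They leave open which spaces support regression with signed weights, and which rates are possible there. We answer both questions, with the following contributions.

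1. We prove that uniqueness under small signed perturbations implies quadratic growth, with a sharp constant. If uniqueness holds in a weak neighborhood of the true law, the estimator of Wang et al. (2025) attains the Euclidean rate without (A2), (A5) or (A6).
2. We find the exact amount of negative weight that a metric space tolerates. Below this threshold the minimax rate is Euclidean, and above it the minimax risk does not tend to zero. Intermediate rates can occur only at the threshold itself.
3. We describe the threshold geometrically. Fréchet regression is well posed for all distributions and predictor values if and only if the response space is a closed convex subset of a Hilbert space. In a compact geodesic space, tolerance of any fixed positive amount of negative weight forces the interior to be a manifold.

The idea that uniqueness improves itself has precedents in linear spaces. These include the Bunt–Motzkin theorem and the theory of Chebyshev sets (Vlasov 1973), and sets of positive reach (Federer 1959). Mendelson (2008) used it to obtain fast rates for least squares over nonconvex classes; see also Mehta & Williamson (2014). Our basic lemma is a form of the principle that unique minimizers produce saddle points (Ricceri 2017). The new step is to apply this principle to signed measures on the response space, so that the space itself needs no linear or geodesic structure.

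Section 2 recalls the model. Section 3 introduces the threshold and studies its geometry. Section 4 gives the convergence rates and the minimax dichotomy, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Varying-coefficient Fréchet regression

Throughout, $(\mathcal Y,d)$ is a complete separable metric space with diameter $0<D<\infty$, and $(\mathcal U,d_{\mathcal U})$ is a separable metric space. We observe $n$ independent copies of $(\boldsymbol X,U,Y)\in\mathbb R^p\times\mathcal U\times\mathcal Y$. Let $Q_v$ be a fixed version of the conditional law of $(\boldsymbol X,Y)$ given $U=v$.

Fix a point $(\boldsymbol x,u)$. Put $\tilde{\boldsymbol x}=(1,\boldsymbol x^{\mathrm T})^{\mathrm T}$ and $\Gamma=\mathbb E(\tilde{\boldsymbol X}\tilde{\boldsymbol X}^{\mathrm T}\mid U=u)$, which we assume invertible. The regression weight is $W=w(\boldsymbol X)=\tilde{\boldsymbol x}^{\mathrm T}\Gamma^{-1}\tilde{\boldsymbol X}$, and it has conditional mean one given $U=u$. The regression function of Wang et al. (2025) is

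$$
s_\oplus=\mathop{\rm argmin}_{y\in\mathcal Y}S_\oplus(y),\qquad S_\oplus(y)=\mathbb E\{W d^2(Y,y)\mid U=u\}. \tag{2.1}
$$

Let $\omega_1,\dots,\omega_n$ be smoothing weights that depend only on $U_1,\dots,U_n$ and sum to one. Their estimator is

$$
\widehat s_\oplus=\mathop{\rm argmin}_{y\in\mathcal Y}\sum_{i=1}^n\omega_i\,\tilde{\boldsymbol x}^{\mathrm T}\widehat\Gamma^{-1}\tilde{\boldsymbol X}_i\,d^2(Y_i,y),\qquad \widehat\Gamma=\sum_{i=1}^n\omega_i\tilde{\boldsymbol X}_i\tilde{\boldsymbol X}_i^{\mathrm T}. \tag{2.2}
$$

When $\mathcal U$ is a single point and $\omega_i=1/n$, this is global Fréchet regression.

Both problems have the same form. Let $\mathcal M$ be the Banach space of finite signed Borel measures on $\mathcal Y$, with norm $\|\mu\|=|\mu|(\mathcal Y)$. Let $\mathcal P$ be the set of probability measures, and let $\delta_y$ be the point mass at $y$. Define $F_\mu(y)=\int d^2(y,z)\,\mu(dz)$.

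**Definition 1** (Well-posedness and quadratic growth). A measure $\mu\in\mathcal M$, or its objective $F_\mu$, is *well posed* if $F_\mu$ has a minimizer $b(\mu)$ to which every minimizing sequence converges. For $c>0$, we write $\mu\in\mathcal G_c$ if, in addition,

$$
F_\mu(y)-F_\mu(b(\mu))\ge c\,d^2(y,b(\mu))\qquad\text{for all }y\in\mathcal Y .
$$

Well-posedness of $S_\oplus$ is the population part of Assumption (A1). In a compact space it means only that the minimizer is unique. Membership in $\mathcal G_c$ is a global form of (A5) with exponent two. If the objective in (2.2) is undefined or not well posed, $\widehat s_\oplus$ may be chosen in any measurable way.

The design enters our results through the *negative weight ratio*

$$
\eta=\frac{\mathbb E(W_-\mid U=u)}{\mathbb E(W_+\mid U=u)}\in[0,1), \tag{2.3}
$$

where $W_\pm=\max(\pm W,0)$. This ratio does not involve the response.

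## 3 The parallelogram constant

### 3.1 Uniqueness and quadratic growth

Our first result turns the qualitative part of Definition 1 into the quantitative part.

**Theorem 1.** *Let $c>0$. If $\mu$ is well posed and $\mu-c\nu$ is well posed for every $\nu\in\mathcal P$, then $\mu\in\mathcal G_c$.*

Thus the growth constant of $\mu$ is at least its distance to the measures that are not well posed. Growth slower than quadratic can occur only at limits of such measures. The constant is sharp: for $\mu\in\mathcal P$ on an interval, the hypothesis holds for every $c<1$, and the growth constant is one.

To decide which measures are well posed, define for $y_0\ne y_1$ and $m\in\mathcal Y$

$$
G_{y_0,y_1,m}(z)=\tfrac12d^2(y_0,z)+\tfrac12d^2(y_1,z)-d^2(m,z).
$$

Its value at $z=m$ is at least $d^2(y_0,y_1)/4$, so its supremum is positive. In a Hilbert space, the parallelogram law says that this function is constant when $m$ is the midpoint.

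**Definition 2** (Parallelogram constant). The parallelogram constant of $\mathcal Y$ is

$$
\theta=\theta(\mathcal Y)=\max\left\{0,\ \inf_{y_0\ne y_1}\ \sup_{m\in\mathcal Y}\ \frac{\inf_zG_{y_0,y_1,m}(z)}{\sup_zG_{y_0,y_1,m}(z)}\right\}\in[0,1].
$$

**Theorem 2.**

*(i) If $\alpha$ and $\nu$ are finite nonnegative measures and $c=\theta\alpha(\mathcal Y)-\nu(\mathcal Y)>0$, then $\alpha-\nu\in\mathcal G_c$.*

*(ii) If $\theta<\eta<1$, there are $\alpha,\nu\in\mathcal P$ such that $\alpha-\eta\nu$ is not well posed. When $\mathcal Y$ is compact, they can be chosen with finite supports.*

For a design with ratio $\eta<\theta$, part (i) gives uniqueness and quadratic growth for every response distribution. If $\eta>\theta$, draw $Y$ from $\alpha$ when $W\ge0$ and from $\nu$ otherwise. Then $S_\oplus$ is a positive multiple of $F_{\alpha-\eta\nu}$, and (A1) fails.

The threshold can also be read as a range of predictor values. Let $\ell$ be the Mahalanobis distance from $\boldsymbol x$ to the mean of $\boldsymbol X$, both computed given $U=u$. Under this conditional law, $\mathbb EW^2=1+\ell^2$ and $\eta=(\mathbb E|W|-1)/(\mathbb E|W|+1)$. Hence $\eta<\theta$ whenever

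$$
\ell<\frac{2\sqrt\theta}{1-\theta}. \tag{3.1}
$$

No larger radius works for all designs. Indeed, let $X=\pm(1+\ell^2)^{1/2}$ have mean one, and let $x=1+\ell^2$. Then $W=X$ and $\mathbb E|W|=(1+\ell^2)^{1/2}$.

### 3.2 Geometry of the response space

We first identify the spaces that tolerate every design.

**Theorem 3.** *The following statements are equivalent.*

*(i) The objective $S_\oplus$ is well posed for every $\boldsymbol x$ and every law $Q_u$ with $\boldsymbol X$ bounded and $\Gamma$ invertible.*

*(ii) $\theta(\mathcal Y)=1$.*

*(iii) $\mathcal Y$ is isometric to a closed convex subset of a Hilbert space.*

The verification in Wang et al. (2025) therefore cannot be extended to any other kind of space without restricting the distribution. For subsets of Euclidean space, Theorem 3 reduces to the Bunt–Motzkin theorem. Here the embedding is part of the conclusion.

Next we consider spaces that tolerate some negative weight. A space is *geodesic* if any two points are joined by an isometric image of an interval. We call $o\in\mathcal Y$ an *interior point* if there is $r>0$ with the following property: for all distinct $y,y'$ in the open ball $B(o,r)$, some $z\in\mathcal Y$ satisfies

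$$
d(y',z)=r,\qquad d(y,z)=d(y,y')+r. \tag{3.2}
$$

In other words, geodesics near $o$ can be prolonged by a fixed length. In a geodesic space the interior points form an open set.

**Theorem 4.** *Suppose that $\mathcal Y$ is geodesic and $\theta>0$.*

*(i) For all $y,y',z,z'\in\mathcal Y$,*

$$
|d^2(y,z)-d^2(y',z)-d^2(y,z')+d^2(y',z')|\le16\,\theta^{-1}d(y,y')\,d(z,z').
$$

*(ii) If $\mathcal Y$ is also compact, every interior point has a neighborhood that is bi-Lipschitz homeomorphic to an open Euclidean ball. The charts can be chosen so that the transition maps and all functions $d^2(\cdot,z)$ have locally Lipschitz derivatives.*

Part (i) is the quadruple inequality assumed by Im & Kurisu (2026), so this condition also follows from uniqueness with signed weights. Part (ii) shows that a differentiable structure, which Zhou & Uribe (2026) take as given, is necessary for a guarantee covering all response distributions. Conversely, small Riemannian balls have a positive threshold, which we can compute to leading order.

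**Theorem 5.** *Let $\mathcal Y_r$ be the closed ball of radius $r$ about a point $o$ of a smooth Riemannian manifold with curvature tensor $R$. For tangent vectors at $o$, put $A(v,z)=\langle R(v,z)z,v\rangle$ and*

$$
\kappa=\max_{|v|=1}\Big\{\max_{|z|\le1}A(v,z)-\min_{|z|\le1}A(v,z)\Big\}.
$$

*Then $\theta(\mathcal Y_r)=1-\kappa r^2/3+O(r^3)$ as $r\to0$.*

If the sectional curvatures at $o$ have one sign, $\kappa$ is their largest absolute value. When $\kappa>0$, the radius (3.1) is asymptotic to $6/(\kappa r^2)$.

**Example 1** (Positive threshold). Choose $m$ to be the geodesic midpoint and apply the Hessian comparison theorem. For a closed convex set of diameter $D$ in a Hadamard manifold with curvature in $[-k^2,0]$, the second derivative of $d^2(\cdot,z)$ along unit-speed geodesics lies in $[2,2kD\coth kD]$. Hence $\theta\ge\tanh(kD)/(kD)$. This covers positive definite matrices with the affine-invariant metric, where $k^2=1/2$ for every matrix size. Likewise, $\theta\ge D\cot D$ for a closed convex set of diameter $D<\pi/2$ in the unit sphere of a separable Hilbert space.

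**Example 2** (Zero threshold). By Theorem 2(i), $\theta=0$ whenever some pair of points has two midpoints, as on a whole sphere. By Theorem 4(ii), $\theta=0$ for a finite metric tree with a branch point. The same holds for a closed ball about a branching point of the tree space of Billera et al. (2001). These last spaces have nonpositive curvature and unique Fréchet means, yet arbitrarily small negative weights destroy uniqueness.

## 4 Theoretical properties

We now turn to the estimator (2.2). The first assumption concerns the design.

**(B1)** For constants $B_X$ and $\gamma>0$, we have $|\boldsymbol x|\le B_X$, $Q_v(|\boldsymbol X|\le B_X)=1$ for all $v$, and $\Gamma\succeq\gamma I$.

Under (B1), $|W|\le M:=(1+B_X^2)/\gamma$, and $M\ge1$. Let $\Pi$ be the law of $(W,Y)$ given $U=u$. For any law $\Pi'$ on $[-M,M]\times\mathcal Y$, define $\mu[\Pi']\in\mathcal M$ by $\mu[\Pi'](E)=\int w\mathbb 1_E(y)\,\Pi'(dw,dy)$. Then $S_\oplus=F_{\mu[\Pi]}$.

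**(B2)** There are $\epsilon>0$ and continuous functions $f_1,\dots,f_J:[-M,M]\times\mathcal Y\to[-1,1]$ such that $\mu[\Pi']$ is well posed whenever $\max_j|\int f_j\,d(\Pi'-\Pi)|\le\epsilon$.

Assumption (B2) says exactly that well-posedness holds on a weak neighborhood of $\Pi$. It is automatic when $\eta<\theta$, as shown in Section S4. It contains no growth, entropy or curvature requirement. Define the smoothing bias and variance by

$$
\Delta_n=\Big\|\sum_{i=1}^n\omega_iQ_{U_i}-Q_u\Big\|,\qquad V_n=\sum_{i=1}^n\omega_i^2 .
$$

**Theorem 6.** *Suppose that (B1) holds.*

*(i) Under (B2), put $c=\epsilon/8$. Then $\mu[\Pi']+\sigma\in\mathcal G_c$ whenever $\max_j|\int f_j\,d(\Pi'-\Pi)|\le\epsilon/2$ and $\|\sigma\|\le c$.*

*(ii) Under (B2), on the event that all $\omega_i$ are nonnegative,*

$$
\mathbb E\{d^2(\widehat s_\oplus,s_\oplus)\mid U_1,\dots,U_n\}\le CD^2(\Delta_n^2+V_n),
$$

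*where $C$ depends only on $p,B_X,\gamma,J$ and $\epsilon$.*

*(iii) If (B2) fails, consider the laws $\Pi'$ with $\mu[\Pi']$ well posed in any weak neighborhood of $\Pi$. The minimax squared risk for estimating $b(\mu[\Pi'])$ from $n$ draws of $\Pi'$ is bounded away from zero as $n\to\infty$.*

Part (i) gives (A5) with exponent two. It gives the same growth for all nearby objectives, which is the role of (A6). In part (ii), only the smoothing weights must be nonnegative, and the weights in (2.2) remain signed. Part (iii) shows that (B2) is necessary for locally uniform consistency in the weighted problem.

### 4.1 Predictor $U$ in Euclidean space

Let $U$ be real. With $K_h=K(\cdot/h)/h$ and $\widehat a_j=n^{-1}\sum_iK_h(U_i-u)(U_i-u)^j$, the local linear weights are

$$
\omega_i=\frac{K_h(U_i-u)\{\widehat a_2-\widehat a_1(U_i-u)\}}{n(\widehat a_0\widehat a_2-\widehat a_1^2)} .
$$

**(B3)** The kernel $K$ is a bounded symmetric density supported on $[-1,1]$. The density $f_U$ is continuous and positive at $u$. For a constant $L$ and a finite signed measure $\dot Q$, we have $\|Q_v-Q_u-(v-u)\dot Q\|\le L(v-u)^2$ for $v$ near $u$.

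**Corollary 1.** *Under (B1)–(B3), if $h\to0$ and $nh\to\infty$, then $d(\widehat s_\oplus,s_\oplus)=O_p\{h^2+(nh)^{-1/2}\}$.*

This is the classical rate for varying-coefficient models with real responses.

### 4.2 Predictor $U$ in non-Euclidean space

For general $\mathcal U$, take $\omega_i$ proportional to $K(d_{\mathcal U}(U_i,u)/h)$. Let $\varphi(h)=\mathbb P\{d_{\mathcal U}(U,u)\le h\}$ be the small-ball probability.

**(B4)** We have $\varphi(h)>0$ for all $h>0$, and $c_1\mathbb 1_{[0,1]}\le K\le c_2\mathbb 1_{[0,1]}$ for positive constants $c_1,c_2$.

**(B5)** For all $v\in\mathcal U$, $\|Q_v-Q_u\|\le L\,d_{\mathcal U}(v,u)$.

Assumptions (B3) and (B5) are total variation versions of the usual smoothness conditions on conditional densities.

**Corollary 2.** *Under (B1), (B2), (B4) and (B5), for all $n$ and $h>0$,*

$$
\mathbb E\,d^2(\widehat s_\oplus,s_\oplus)\le CD^2\Big\{h^2+\frac1{n\varphi(h)}\Big\},
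$$

*where $C$ depends only on $p,B_X,\gamma,J,\epsilon,L$ and $c_2/c_1$.*

For the main result, fix $L>0$, a law of $U$ and a kernel satisfying (B4), and a law $P_X$ of $\boldsymbol X$ given $U=u$ compatible with (B1). This fixes the ratio $\eta$. Let $\mathcal Q$ consist of all families $(Q_v)$ that satisfy (B1) and (B5), have this design law at $u$, and make $S_\oplus$ well posed. Define

$$
\mathcal R_n=\inf_{\widehat y}\sup_{Q\in\mathcal Q}\mathbb E\,d^2(\widehat y,s_\oplus),\qquad h_n=\inf\{h>0:nh^2\varphi(h)\ge1\},
$$

where the first infimum is over all estimators.

**Theorem 7.**

*(i) If $\eta<\theta(\mathcal Y)$, there are constants $0<c_*\le C_*<\infty$ such that $c_*h_n^2\le\mathcal R_n\le C_*h_n^2$ for all $n$. The estimator (2.2) with $h=h_n$ attains the upper bound. The constants depend on $\mathcal Y$ only through $D$ and $\theta$.*

*(ii) If $\eta>\theta(\mathcal Y)$, then $\inf_n\mathcal R_n>0$.*

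The rate in part (i) is the same as for responses in an interval. It is $n^{-1}$ for global Fréchet regression and $n^{-2/(2+q)}$ when $\varphi(h)\asymp h^q$. The failure in part (ii) occurs even though every distribution in $\mathcal Q$ has a unique, separated target. By Theorem 3, every space other than a closed convex subset of a Hilbert space has designs for which this failure occurs.

## 5 Discussion

For guarantees that cover all response distributions, the uniqueness, growth and entropy assumptions of Fréchet regression can be replaced by the single inequality $\eta<\theta$. Its left side can be estimated from the predictors. Its right side depends only on the metric, and Example 1 bounds it in common cases.

The results have three limits. First, they do not decide the case $\eta=\theta$, which includes nonnegative weights on trees or on a whole sphere. Second, Theorem 7(ii) is a statement about uniformity. Above the threshold, particular distributions may still satisfy (B2), and pointwise rates may hold even without it. Third, the target is $s_\oplus$, which equals the conditional Fréchet mean only when the varying-coefficient model is correctly specified. Unbounded responses, and an infinite-dimensional version of Theorem 4(ii), remain to be studied.

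---

# Supplementary Material

Section S1 proves Theorems 1 and 2, Section S2 the geometric results, and Sections S3 and S4 the statistical results. We repeatedly use

$$
|F_\mu(y)|\le D^2\|\mu\|,\qquad |F_\mu(y)-F_\mu(y')|\le2D\|\mu\|\,d(y,y').
$$

For $\xi>0$, let $E_\xi(\mu)=\{y:F_\mu(y)\le\inf F_\mu+\xi\}$. By completeness, $\mu$ is well posed if and only if $\operatorname{diam}E_\xi(\mu)\to0$ as $\xi\to0$.

If $\mu_k$ and $\mu$ are well posed and $F_{\mu_k}\to F_\mu$ uniformly, then $b(\mu_k)$ is a minimizing sequence for $F_\mu$. Hence $b(\mu_k)\to b(\mu)$. This continuity also makes the random minimizers below measurable.

## S1 Proofs for uniqueness and quadratic growth

For $\rho\in\mathcal P$ and $m\in\mathcal Y$, write $G_{\rho,m}=F_\rho-d^2(m,\cdot)$. By Fubini's theorem,

$$
\int G_{\rho,m}\,d\mu=\int F_\mu\,d\rho-F_\mu(m). \tag{S1.1}
$$

**Lemma 1.** *Let $\mathcal K\subset\mathcal M$ be nonempty, closed, bounded and convex, with every element well posed. For every $\rho\in\mathcal P$ and $\xi>0$, there is one point $m$ such that $\int G_{\rho,m}\,d\mu\ge-\xi$ for all $\mu\in\mathcal K$.*

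*Proof.* Put $\Lambda(\mu,y)=F_\mu(y)-\int F_\mu\,d\rho$, which is linear in $\mu$, and $g(\mu)=\min_y\Lambda(\mu,y)$. The function $g$ is Lipschitz. It is nonpositive because $\Lambda(\mu,\cdot)$ has $\rho$-mean zero.

Choose $\zeta>0$ with $\zeta\operatorname{diam}\mathcal K\le\xi$. Ekeland's (1974) principle applies to any continuous function bounded above on a complete metric space. It gives $\mu_0\in\mathcal K$ with

$$
g(\mu)\le g(\mu_0)+\zeta\|\mu-\mu_0\|\qquad\text{for all }\mu\in\mathcal K.
$$

Set $m=b(\mu_0)$. Given $\mu\in\mathcal K$ and $0<t<1$, let $\mu_t=(1-t)\mu_0+t\mu$. Then

$$
(1-t)g(\mu_0)+t\Lambda(\mu,b(\mu_t))\le g(\mu_t)\le g(\mu_0)+t\xi .
$$

Thus $\Lambda(\mu,b(\mu_t))\le g(\mu_0)+\xi\le\xi$. As $t\to0$ we have $b(\mu_t)\to m$, so $\Lambda(\mu,m)\le\xi$. Now use (S1.1). □

**Proof of Theorem 1.** Write $b=b(\mu)$, and fix $y\in\mathcal Y$ and $0<t<1$. Apply Lemma 1 to $\mathcal K=\{\mu-c\nu:\nu\in\mathcal P\}$ and $\rho=(1-t)\delta_b+t\delta_y$. The resulting point $m$ works for every $\nu$, and in particular for $\nu=\delta_m$. Hence

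$$
\int G_{\rho,m}\,d\mu\ge c\{(1-t)d^2(b,m)+td^2(y,m)\}-\xi\ge ct(1-t)d^2(b,y)-\xi .
$$

The last step uses $(1-t)a^2+ta'^2\ge t(1-t)(a+a')^2$ and the triangle inequality. Since $F_\mu(m)\ge F_\mu(b)$, identity (S1.1) bounds the left side by $t\{F_\mu(y)-F_\mu(b)\}$. Let $\xi\to0$, divide by $t$, and let $t\to0$. □

**Proof of Theorem 2.** (i) Put $\mu=\alpha-\nu$. Choose $0<\theta'<\theta$ with $c'=\theta'\alpha(\mathcal Y)-\nu(\mathcal Y)>0$. For any $y_0\ne y_1$, there is $m$ such that $G=G_{y_0,y_1,m}$ satisfies $\inf G\ge\theta'\sup G$. Therefore

$$
\tfrac12F_\mu(y_0)+\tfrac12F_\mu(y_1)-\inf F_\mu\ge\int G\,d\mu\ge c'\sup G\ge\frac{c'}4d^2(y_0,y_1).
$$

The squared diameter of $E_\xi(\mu)$ is thus at most $4\xi/c'$, and $\mu$ is well posed. The same argument applies to $\alpha-(\nu+c''\nu')$ for all $0<c''<c$ and $\nu'\in\mathcal P$. Theorem 1 gives $\mu\in\mathcal G_{c''}$, and we let $c''\uparrow c$.

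(ii) For $0<\eta<1$, the Jordan decomposition shows that

$$
\mathcal K_\eta=\{\alpha-\eta\nu:\alpha,\nu\in\mathcal P\}=\{\mu:\mu(\mathcal Y)=1-\eta,\ \|\mu\|\le1+\eta\}.
$$

This set is closed, bounded and convex. Suppose that all its elements are well posed. Apply Lemma 1 and take $\mu=\delta_z-\eta\delta_{z'}$. For every $\rho$ and $\xi>0$, we obtain $m$ with

$$
\inf G_{\rho,m}\ge\eta\sup G_{\rho,m}-\xi. \tag{S1.2}
$$

For $\rho=(\delta_{y_0}+\delta_{y_1})/2$, the ratio in Definition 2 is then at least $\eta-4\xi/d^2(y_0,y_1)$. Hence $\theta\ge\eta$, a contradiction.

Now let $\mathcal Y$ be compact, and suppose only that $\alpha-\eta\nu$ is well posed for finitely supported $\alpha,\nu$. Take increasing finite sets $Z_k$ with dense union. Lemma 1, applied to the measures with $\alpha,\nu$ supported on $Z_k$, gives $m_k$ such that $G_{\rho,m_k}(z)\ge\eta G_{\rho,m_k}(z')-1/k$ for $z,z'\in Z_k$. Any limit point of $(m_k)$ satisfies (S1.2) with $\xi=0$, and the same contradiction follows. □

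## S2 Proofs for the geometry of the response space

**Lemma 2.** *If $0<\eta<\theta$ and $\rho\in\mathcal P$, there is $m$ with $\inf G_{\rho,m}\ge\eta\sup G_{\rho,m}\ge0$.*

*Proof.* For a point mass, take its atom. Otherwise, for every $m$,

$$
\sup G_{\rho,m}\ge F_\rho(m)\ge a:=\tfrac14\iint d^2\,d\rho\,d\rho>0.
$$

Choose $\eta'\in(\eta,\theta)$. By Theorem 2(i), all elements of $\mathcal K_{\eta'}$ are well posed. Apply (S1.2) with $\eta'$ and $\xi=(\eta'-\eta)a$. □

**Proof of Theorem 3.** The parallelogram law gives (iii)⇒(ii), and Theorem 2(i) gives (ii)⇒(i). If $\theta<1$, the binary design following (3.1) has $\eta>\theta$ for large $\ell$. For $p>1$, add independent centered bounded predictors and evaluate them at zero. Theorem 2(ii) then provides a response law for which (i) fails.

It remains to prove (ii)⇒(iii). Fix $\rho\in\mathcal P$ and let $\eta_k\uparrow1$. Lemma 2 gives points $m_k$ such that the oscillation of $G_{\rho,m_k}$ is at most $(1-\eta_k)D^2$. The difference $G_{\rho,m_k}-G_{\rho,m_l}$ takes both values $\pm d^2(m_k,m_l)$, so $(m_k)$ is Cauchy. Its limit $m_\rho$ satisfies

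$$
F_\rho=d^2(m_\rho,\cdot)+v_\rho
$$

for a constant $v_\rho$. In particular, $m_{\delta_y}=y$. Applying this identity twice gives $\iint d^2\,d\rho\,d\rho'=d^2(m_\rho,m_{\rho'})+v_\rho+v_{\rho'}$. Consequently,

$$
\iint d^2\,d(\rho-\rho')\,d(\rho-\rho')=-2d^2(m_\rho,m_{\rho'})\le0. \tag{S2.1}
$$

Thus $\sum_{i,j}a_ia_jd^2(y_i,y_j)\le0$ whenever $\sum_ia_i=0$. By Schoenberg (1938), this condition implies that $\mathcal Y$ embeds isometrically in a Hilbert space. The image is complete, hence closed.

In that Hilbert space, the left side of (S2.1) is $-2$ times the squared distance between the means of $\rho$ and $\rho'$. Taking $\rho'=\delta_{m_\rho}$ shows that the mean of $\rho$ is $m_\rho\in\mathcal Y$. The image is therefore convex. □

**Proof of Theorem 4.** Fix $H>1/\theta$. Apply Lemma 2 with $\eta=1/H$ and $\rho=(1-t)\delta_y+t\delta_{y'}$, noting that $G_{\rho,m}(y)\le td^2(y,y')$. We obtain a point $m_t=m_t(y,y')$ such that

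$$
0\le(1-t)d^2(y,z)+td^2(y',z)-d^2(m_t,z)\le Ht\,d^2(y,y')\quad\text{for all }z. \tag{S2.2}
$$

Taking $z=y$ gives $d^2(m_t,y)\le td^2(y,y')$.

(i) Let $m=m_{1/2}(y,y')$ and $m'=m_{1/2}(z,z')$, and let $\bar m$ be a geodesic midpoint of $m$ and $m'$. Put $a=d^2(y,y')+d^2(z,z')$. The triangle inequality and the upper bound in (S2.2) give

$$
\begin{aligned}
d^2(y,z)+d^2(y',z')&\le2\{d^2(y,\bar m)+d^2(y',\bar m)+d^2(z,\bar m)+d^2(z',\bar m)\}\\
&\le2d^2(m,m')+2Ha .
\end{aligned}
$$

The lower bound in (S2.2), applied to each pair in turn, gives

$$
d^2(y,z)+d^2(y',z')+d^2(y,z')+d^2(y',z)\ge4d^2(m,m').
$$

Subtract this from twice the preceding inequality. The expression inside the absolute value in (i) is then at most $4Ha$. Exchanging $z$ and $z'$ bounds its absolute value by $4Ha$.

By symmetry, we may assume $0<d(y,y')\le d(z,z')$. Divide a geodesic from $z$ to $z'$ into at most $2d(z,z')/d(y,y')$ pieces, each of length at most $d(y,y')$. Each piece contributes at most $8Hd^2(y,y')$. Summing gives $16H\,d(y,y')d(z,z')$, and we let $H\downarrow1/\theta$.

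(ii) We use distance coordinates, as in the theory of spaces with two-sided curvature bounds (Berestovskij & Nikolaev 1993), and tangent cone arguments in the spirit of Federer (1959). Fix $o$ and $r$ as in (3.2). Constants $C$ may depend on $\mathcal Y$, $o$, $r$ and $H$.

*Step 1: coordinates.* Let $z_1,\dots,z_N$ be a $(\theta r/16)$-net of $\mathcal Y$. Define

$$
\Psi(y)=\big(d^2(y,z_j)-d^2(o,z_j)\big)_{j\le N}\in\mathbb R^N.
$$

For distinct $y,y'\in B(o,r)$, the point $z$ in (3.2) satisfies $d^2(y,z)-d^2(y',z)\ge2r\,d(y,y')$. Replacing $z$ by a nearest net point and using (i), we get

$$
r\,d(y,y')\le|\Psi(y)-\Psi(y')|\le C\,d(y,y'). \tag{S2.3}
$$

Moreover, (S2.2) gives a constant $C_0$ such that

$$
|\Psi(m_t(y,y'))-(1-t)\Psi(y)-t\Psi(y')|\le C_0t\,d^2(y,y'). \tag{S2.4}
$$

*Step 2: geodesics are nearly straight.* Let $y,y'\in B(o,r/3)$, $l=d(y,y')$ and $m=m_{1/2}(y,y')$. Then $m\in B(o,r)$. If $m\ne y$, choose $z$ with $d(y,z)=r$ and $d(m,z)=d(m,y)+r$. By (S2.2),

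$$
r^2+2r\,d(m,y)\le d^2(m,z)\le\tfrac12r^2+\tfrac12(r+l)^2 .
$$

Hence $d(m,y)\le l/2+l^2/(4r)$, and the same bound holds for $d(m,y')$.

Let $\bar y$ be a geodesic midpoint of $y$ and $y'$. It minimizes $F_\rho$ for $\rho=(\delta_y+\delta_{y'})/2$, with value $l^2/4$. Since $\rho\in\mathcal G_\theta$, we have $\theta d^2(m,\bar y)\le F_\rho(m)-l^2/4\le Cl^3$. Together with (S2.4), this yields

$$
|\Psi(\bar y)-\tfrac12\Psi(y)-\tfrac12\Psi(y')|\le Cl^{3/2}.
$$

For distinct points, write $q(y,y')=\{\Psi(y')-\Psi(y)\}/d(y,y')$. The last inequality becomes

$$
|q(y,\bar y)-q(y,y')|\le C\sqrt l. \tag{S2.5}
$$

*Step 3: the tangent cone is a subspace.* Let $T$ be the closed cone of all limits of $\Psi(y_k)/t_k$, where $y_k\in B(o,r)$ and $t_k\to0^+$. By (S2.3), any such sequence has $d(o,y_k)=O(t_k)$. Taking $y_k=m_{t_k}(o,y)$ in (S2.4) and passing to a convergent subsequence shows that

$$
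\operatorname{dist}(\Psi(y),T)\le C_0d^2(o,y). \tag{S2.6}
$$

Let $\tau$ be small, and let $y,y'\in B(o,\tau^2)$ be distinct. Prolong a geodesic from $y$ through $y'$ to a point $y''$ with $d(y,y'')=2^kd(y,y')\in[\tau,2\tau)$. Summing (S2.5) over the $k$ doublings gives $|q(y,y')-q(y,y'')|\le C\sqrt\tau$. Since $d(o,y)<\tau^2$, we also have $|q(y,y'')-q(o,y'')|\le C\tau$. Thus (S2.6) implies

$$
\operatorname{dist}(q(y,y'),T)\le C\sqrt\tau\qquad\text{for distinct }y,y'\in B(o,\tau^2). \tag{S2.7}
$$

If $0\ne v=\lim\Psi(y_k)/t_k$, applying (S2.7) to $q(y_k,o)$ shows that $-v\in T$.

Suppose also that $v'=\lim\Psi(y_k')/t_k'$. After passing to a subsequence and possibly exchanging the two sequences, assume $t_k\le t_k'$. Put $\lambda_k=t_k/(t_k+t_k')$. By (S2.4),

$$
\frac{\Psi(m_{\lambda_k}(y_k,y_k'))}{\lambda_kt_k'}=\frac{\Psi(y_k)}{t_k}+\frac{\Psi(y_k')}{t_k'}+O(t_k').
$$

So $v+v'\in T$, and $T$ is a linear subspace. Let $\chi$ be $\Psi$ followed by orthogonal projection onto $T$. By (S2.3) and (S2.7), on a small ball about $o$,

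$$
|\chi(y)-\chi(y')|\ge(r/2)\,d(y,y'). \tag{S2.8}
$$

*Step 4: the image of $\chi$ contains a ball.* For each unit vector $v\in T$, the definition of $T$ gives a pair $(y_*,t_*)$ with

$$
|\Psi(y_*)/t_*-v|+C_0d^2(o,y_*)/t_*<1/4 .
$$

By compactness, finitely many pairs serve all unit vectors. By continuity, there is a closed ball $B'$ of radius $r'>0$ about $o$ on which (S2.8) holds and which has the following property. For every $y\in B'$ and every unit $v\in T$, one of these pairs satisfies

$$
|\{\Psi(y_*)-\Psi(y)\}/t_*-v|+C_0d^2(y,y_*)/t_*<1/2.
$$

By (S2.4), this pair gives

$$
|\chi(m_t(y,y_*))-\chi(y)-tt_*v|\le tt_*/2. \tag{S2.9}
$$

Let $a\in T$ with $|a|<rr'/4$, and let $y$ minimize $|\chi(y)-a|$ over the compact set $B'$. Then $|\chi(y)|\le2|a|$, so $d(o,y)<r'$ by (S2.8). Suppose that $\chi(y)\ne a$, and apply (S2.9) with $v$ in the direction of $a-\chi(y)$. For small $t$, the point $m_t(y,y_*)$ lies in $B'$ and its image is closer to $a$, a contradiction. Hence $\chi$ is a bi-Lipschitz map from a neighborhood of $o$ onto an open ball in $T$.

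*Step 5: regularity.* Take $a,a'$ in a smaller ball about $0\in T$, and put $m=m_{1/2}(\chi^{-1}(a),\chi^{-1}(a'))$. By (S2.4) and (S2.8), $m$ is within $C|a-a'|^2$ of $\chi^{-1}((a+a')/2)$. Hence, by (S2.2), each function $f=d^2(\chi^{-1}(\cdot),z)$ satisfies

$$
|f(a)+f(a')-2f((a+a')/2)|\le C|a-a'|^2 .
$$

A continuous function with this property is both semiconvex and semiconcave with linear modulus, and therefore has a locally Lipschitz derivative (Cannarsa & Sinestrari 2004, Corollary 3.3.8). The coordinates of every chart are linear combinations of squared distances plus constants. The transition maps thus have the same regularity. □

**Proof of Theorem 5.** In normal coordinates at $o$, the squared distance is smooth near $(0,0)$. It has the classical Taylor expansion (see Brewin 2009)

$$
d^2(y,z)=|y-z|^2-\tfrac13A(y,z)+O\{(|y|+|z|)^5\}.
$$

Its second derivative in $y$, in a unit direction $v$, is therefore $2-\frac23A(v,z)+O(r^3)$, uniformly for $|y|,|z|\le r$. Write any pair in $\mathcal Y_r$ as $y_0=m-sv$ and $y_1=m+sv$. Then

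$$
G_{y_0,y_1,m}(z)=s^2\{1-\tfrac13A(v,z)+O(r^3)\}. \tag{S2.10}
$$

This proves $\theta(\mathcal Y_r)\ge1-\kappa r^2/3+O(r^3)$.

For the reverse inequality, let $v$ attain $\kappa$. Take $s=r^3$, $y_0=-sv$ and $y_1=sv$, and write $G_m=G_{y_0,y_1,m}$. Then $G_m(z)=G_0(z)+|z|^2-d^2(m,z)$, and $G_0\le2s^2$ for small $r$.

Only points $m$ with $\inf G_m\ge0$ need to be considered. If such a point is nonzero, evaluate at $z=-rm/|m|$, where $d(m,z)=r+|m|$. This gives $0\le2s^2-2r|m|$, so $|m|^2\le s^2r^4$. The gradients of $d^2(\cdot,z)$ and $d^2(\cdot,-z)$ at the origin cancel. Hence, for all $|z|\le r$,

$$
\tfrac12\{G_m(z)+G_m(-z)\}=\tfrac12\{G_0(z)+G_0(-z)\}+O(|m|^2)=s^2\{1-\tfrac13A(v,z)+O(r^3)\}.
$$

These averages lie between $\inf G_m$ and $\sup G_m$. Therefore $\inf G_m/\sup G_m\le1-\kappa r^2/3+O(r^3)$, uniformly in $m$. □

## S3 Proof of Theorem 6

If $\mu\in\mathcal G_c$ and $\mu'$ is well posed, then

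$$
c\,d^2(b(\mu'),b(\mu))\le F_{\mu-\mu'}(b(\mu'))-F_{\mu-\mu'}(b(\mu)).
$$

It follows that

$$
d(b(\mu'),b(\mu))\le2D\|\mu'-\mu\|/c. \tag{S3.1}
$$

The next lemma adapts the replace-one argument of Bousquet & Elisseeff (2002) to signed weights. For related uses of stability with barycenters, see Escande (2024).

**Lemma 3.** *Let $(A_i,Y_i)$ be independent, with $|A_i|\le a_i$. Let $\mu\in\mathcal G_c$ and*

$$
\check\mu=\mu+\sum_i\{A_i\delta_{Y_i}-\mathbb E(A_i\delta_{Y_i})\}.
$$

*Suppose that $\check\mu\in\mathcal G_c$ on an event $\mathcal E$ determined by the sample. Put $\check y=b(\check\mu)$ on $\mathcal E$, and $\check y=b(\mu)$ otherwise. Then*

$$
\mathbb E\,d^2(\check y,b(\mu))\le\frac{8D^2}{c^2}\sum_ia_i^2+\frac{2D^2}c\,\mathbb P(\mathcal E^c)\sum_ia_i .
$$

*Proof.* We always have $F_{\check\mu}(\check y)\le F_{\check\mu}(b(\mu))$, and the right side has mean $F_\mu(b(\mu))$. Let $\check y^{(i)}$ be computed after replacing observation $i$ by an independent copy. Exchanging the observation with its copy gives

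$$
c\,\mathbb E\,d^2(\check y,b(\mu))\le\mathbb E\{F_\mu(\check y)-F_{\check\mu}(\check y)\}=\sum_i\mathbb E\big[A_i\{d^2(Y_i,\check y^{(i)})-d^2(Y_i,\check y)\}\big].
$$

If both samples belong to $\mathcal E$, then $d(\check y,\check y^{(i)})\le4Da_i/c$ by (S3.1). The $i$th integrand is then at most $8D^2a_i^2/c$. The remaining event has probability at most $2\mathbb P(\mathcal E^c)$, and there the integrand is at most $a_iD^2$. □

The lower bounds use the following lemma. Breaking a tie by a small point mass is the device of Hundrieser et al. (2024). The Baire argument, which removes the need for compactness, follows Deville et al. (1993).

**Lemma 4.** *If $\mu_0$ is not well posed, there is $a>0$ with the following property. For every $t>0$, there are well-posed $\mu_1,\mu_2$ with $\|\mu_j-\mu_0\|\le2t$ and $d(b(\mu_1),b(\mu_2))\ge a$.*

*Proof.* If $y\in E_\xi(\mu)$ and $y'\in E_\xi(\mu+t\delta_y)$, then $F_\mu(y')+td^2(y',y)\le F_\mu(y)+\xi$. Hence

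$$
d^2(y,y')\le2\xi/t. \tag{S3.2}
$$

Let $O_k$ be the set of $\mu$ such that $\operatorname{diam}E_\xi(\mu)<1/k$ for some $\xi>0$. It is open, because $E_{\xi/2}(\mu')\subset E_\xi(\mu)$ when $\|\mu'-\mu\|\le\xi/(4D^2)$. It is dense by (S3.2). Baire's theorem shows that $\bigcap_kO_k$, the set of well-posed measures, is dense in $\mathcal M$.

Choose $a>0$ such that $\operatorname{diam}E_\xi(\mu_0)>3a$ for all $\xi>0$. Given $t$, put $\xi=ta^2/2$, and choose $y_1,y_2\in E_\xi(\mu_0)$ at distance at least $3a$. Take a well-posed $\mu_j$ within $\min\{t,\xi/(2D^2)\}$ of $\mu_0+t\delta_{y_j}$. Then $b(\mu_j)\in E_\xi(\mu_0+t\delta_{y_j})$, so $d(b(\mu_j),y_j)\le a$ by (S3.2). □

We also use the two-point bound. For data laws $P_1,P_2$ with targets $b_1,b_2$, every estimator satisfies

$$
\max_j\mathbb E_jd^2(\widehat y,b_j)\ge\tfrac14d^2(b_1,b_2)\big(1-\tfrac12\|P_1-P_2\|\big)\ge\tfrac18d^2(b_1,b_2)\,e^{-\mathrm{KL}(P_2,P_1)}. \tag{S3.3}
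$$

For the first inequality, integrate $d^2(\widehat y,b_1)+d^2(\widehat y,b_2)\ge d^2(b_1,b_2)/2$ against $P_1\wedge P_2$. The second is Lemma 2.6 of Tsybakov (2009).

**Proof of Theorem 6.** (i) For $\|\sigma\|\le2c$, define

$$
\Pi''=\frac{\Pi'+\delta_1\otimes\sigma^++\delta_{-1}\otimes\sigma^-}{1+\|\sigma\|}. \tag{S3.4}
$$

Then $\|\Pi''-\Pi'\|\le2\|\sigma\|\le\epsilon/2$. By (B2), the measure $\mu[\Pi']+\sigma=(1+\|\sigma\|)\mu[\Pi'']$ is well posed. Theorem 1 now applies whenever $\|\sigma\|\le c$.

(ii) Condition on $U_1,\dots,U_n$, and put $e_n=\Delta_n^2+V_n$. We may assume $M\Delta_n\le c$, since otherwise the claim follows from $d\le D$. Let $\widehat\mu$ be the signed measure in (2.2), and set

$$
\widetilde\Pi=\sum_i\omega_i\delta_{(w(\boldsymbol X_i),Y_i)},\qquad\widetilde\mu=\mu[\widetilde\Pi],\qquad\check\mu=\mu[\Pi]+\widetilde\mu-\mathbb E\widetilde\mu .
$$

Then $\|\check\mu-\widetilde\mu\|\le M\Delta_n$. For every bounded measurable $f$, independence gives

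$$
\mathbb E\Big\{\sum_i\omega_if(\boldsymbol X_i,Y_i)-\int f\,dQ_u\Big\}^2\le\|f\|_\infty^2\,e_n. \tag{S3.5}
$$

In particular, $\mathbb E\|\widehat\Gamma-\Gamma\|^2\le Ce_n$ in operator norm. If $\|\widehat\Gamma-\Gamma\|\le\gamma/2$, the identity $\widehat\Gamma^{-1}-\Gamma^{-1}=\widehat\Gamma^{-1}(\Gamma-\widehat\Gamma)\Gamma^{-1}$ yields

$$
\|\widehat\mu-\widetilde\mu\|\le C_1\|\widehat\Gamma-\Gamma\|,\qquad C_1=2(1+B_X^2)/\gamma^2 .
$$

Define

$$
\mathcal E=\Big\{\max_j\Big|\int f_j\,d(\widetilde\Pi-\Pi)\Big|\le\frac\epsilon2\Big\},\qquad\mathcal E'=\Big\{\|\widehat\Gamma-\Gamma\|\le\min\Big(\frac\gamma2,\frac c{C_1}\Big)\Big\}.
$$

By (S3.5) and Markov's inequality, each event fails with probability at most $Ce_n$. Part (i) gives $\mu[\Pi]\in\mathcal G_c$, and $\check\mu\in\mathcal G_c$ on $\mathcal E$. Lemma 3, with $A_i=\omega_iw(\boldsymbol X_i)$ and $a_i=M\omega_i$, therefore gives $\mathbb E\,d^2(\check y,s_\oplus)\le CD^2e_n$.

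On $\mathcal E\cap\mathcal E'$, part (i) also gives $\widehat\mu\in\mathcal G_c$. By (S3.1),

$$
d(\widehat s_\oplus,\check y)\le\frac{2D}c\big(M\Delta_n+C_1\|\widehat\Gamma-\Gamma\|\big).
$$

Use the triangle inequality on $\mathcal E\cap\mathcal E'$, and $d\le D$ on its complement.

(iii) Every open weak neighborhood of $\Pi$ contains a law $\Pi_0$ such that $\mu_0=\mu[\Pi_0]$ is not well posed. Take $\mu_1,\mu_2$ from Lemma 4. Form $\Pi_j$ by (S3.4), with $\Pi'=\Pi_0$ and $\sigma=\mu_j-\mu_0$. Its target is $b(\mu_j)$, and $\|\Pi_j-\Pi_0\|\le4t$. For small $t$, both laws lie in the neighborhood. For each fixed $n$, letting $t\to0$ in (S3.3) bounds the minimax risk below by $a^2/4$. □

## S4 Proofs for Euclidean and non-Euclidean predictor $U$

**Proof of Corollary 1.** For $j=0,1,2$, the mean of $h^{-j}\widehat a_j$ tends to $f_U(u)\int t^jK(t)\,dt$, and its variance is $O\{(nh)^{-1}\}$. Since $K$ is symmetric and supported on $[-1,1]$,

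$$
\omega_i=\frac{K_h(U_i-u)}{nf_U(u)}\{1+o_p(1)\}
$$

uniformly in $i$. With probability tending to one, the weights are thus nonnegative, and $V_n\le\max_i\omega_i=O_p\{(nh)^{-1}\}$. On the same event, $\sum_i\omega_i(U_i-u)=0$ gives $\Delta_n\le Lh^2$. Apply Theorem 6(ii) and Markov's inequality. □

**Proof of Corollary 2.** Let $N\sim\operatorname{Bin}(n,\varphi(h))$ count the $U_i$ within distance $h$ of $u$. If $N>0$, then $\Delta_n\le Lh$ and $V_n\le c_2/(c_1N)$. Moreover,

$$
\mathbb E(N^{-1}\mathbb 1_{N>0})\le2\,\mathbb E(N+1)^{-1}\le\frac2{n\varphi(h)},\qquad\mathbb P(N=0)\le e^{-n\varphi(h)}\le\frac1{n\varphi(h)}.
$$

Take expectations in Theorem 6(ii), using $d\le D$ when $N=0$. □

**Proof of Theorem 7.** We have $n^{-1/2}\le h_n\le h_1<\infty$. Right continuity of $\varphi$ and the definition of $h_n$ give

$$
nh_n^2\varphi(h_n)\ge1,\qquad nh_n^2\,\mathbb P\{d_{\mathcal U}(U,u)<h_n\}\le1. \tag{S4.1}
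$$

*Upper bound in (i).* Put $\psi(w)=\theta w_+-w_-$. Then

$$
\int\psi\,d\Pi=(\theta-\eta)\,\mathbb E(W_+\mid U=u)\ge\theta-\eta.
$$

By Theorem 2(i), $\mu[\Pi']$ is well posed whenever $\int\psi\,d\Pi'>0$. Hence (B2) holds throughout $\mathcal Q$ with $J=1$, $f_1=\psi/M$ and $\epsilon=(\theta-\eta)/(2M)$. Corollary 2 and (S4.1) give the bound.

*Lower bound in (i).* Choose $y_0,y_1$ with $d(y_0,y_1)\ge D/2$, and let $\rho_t=(1-t)\delta_{y_0}+t\delta_{y_1}\in\mathcal G_\theta$. By (S3.1), $t\mapsto b(\rho_t)$ is a $(4D/\theta)$-Lipschitz path from $y_0$ to $y_1$. With $t_0=\theta/32$, its values at $t_0$ and $1-t_0$ are at least $D/4$ apart.

Divide $[t_0,1-t_0]$ into $k=\lceil2/(Lh_n)\rceil$ equal intervals. One of them, say $[t,t']$, satisfies

$$
t'-t\le\frac{Lh_n}2,\qquad d(b(\rho_t),b(\rho_{t'}))\ge\frac D{4k}\ge\frac{Dh_n}{4(2/L+h_1)}.
$$

Consider $Q_v^1=P_X\otimes\rho_t$ and $Q_v^2=P_X\otimes\rho_{t(v)}$, where

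$$
t(v)=t+(t'-t)\{1-d_{\mathcal U}(v,u)/h_n\}_+ .
$$

Both families belong to $\mathcal Q$. Since $W$ has mean one, their targets are $b(\rho_t)$ and $b(\rho_{t'})$. By (S4.1), the Kullback–Leibler divergence between the sample laws is at most

$$
n\,\mathbb P\{d_{\mathcal U}(U,u)<h_n\}\,\frac{(t'-t)^2}{t(1-t)}\le\frac{L^2}{2t_0}=\frac{16L^2}\theta .
$$

Now (S3.3) gives $\mathcal R_n\ge c_*h_n^2$.

*Part (ii).* Put $\lambda=\mathbb E(W_-\mid U=u)=\eta/(1-\eta)>0$. Apply Theorem 2(ii) with a ratio in $(\theta,\eta)$ and normalize. This gives a measure $\mu_0$ of total mass one that is not well posed and has $\mu_0^-(\mathcal Y)<\lambda$.

Take $\mu_1,\mu_2$ from Lemma 4 with $t$ small, and rescale them to mass one. Their minimizers remain at least $a$ apart, and both measures tend to $\mu_0$ as $t\to0$. In particular, $\lambda_j=\mu_j^-(\mathcal Y)<\lambda$ for small $t$. Fix $o\in\mathcal Y$ and define probability measures

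$$
\alpha_j=\frac{\mu_j^++(\lambda-\lambda_j)\delta_o}{1+\lambda},\qquad\nu_j=\frac{\mu_j^-+(\lambda-\lambda_j)\delta_o}{\lambda}.
$$

Under hypothesis $j$, let $(\boldsymbol X,Y)$ be independent of $U$, with $\boldsymbol X\sim P_X$. Draw $Y$ from $\alpha_j$ when $W\ge0$ and from $\nu_j$ otherwise. Since $(1+\lambda)\alpha_j-\lambda\nu_j=\mu_j$, we have $S_\oplus=F_{\mu_j}$, and both hypotheses belong to $\mathcal Q$.

The maps $\mu\mapsto\mu^\pm$ are continuous in total variation. For fixed $n$, the distance between the two sample laws therefore tends to zero as $t\to0$. By (S3.3), $\mathcal R_n\ge a^2/4$ for every $n$. □
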